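# Sharp Relaxation Gaps in Performance Estimation under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance estimation for $L$-smooth functions satisfying the $\mu$-Polyak–Łojasiewicz (PŁ) inequality has been carried out through two successive relaxations. The first imposes the PŁ inequality only at the sampled points. The second keeps only the smoothness constraints between consecutive iterates. We determine what each of them loses.

The first loses a factor of four in the condition number $\kappa=L/\mu$: the smallest condition number of a smooth PŁ class that interpolates all feasible data lies between $4\kappa-4$ and $4\kappa+19$. More generally, for $L'>2L$ and $\kappa\to\infty$, the optimal trade-off between the constants $(\mu',L')$ of that class is $L/L'+\mu'/\mu=1$. The extremal data are the rank-one optimizers found by Hong and Ling for short stepsizes.

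The second relaxation has a sharp threshold in the stepsize $t$. For $t\le1/L$, it loses nothing for any criterion built from function values, gradient norms and consecutive gradient inner products. For $1/L<t<1/\mu$, each omitted constraint is needed for some such criterion.

## 1 Introduction

The performance estimation problem (PEP) [6, 13] turns the worst-case analysis of a first-order method into a semidefinite program (SDP). The SDP is exact when its constraints characterize the finite samples of the function class. Otherwise, some of its feasible points come from no function in the class.

We consider the class $\mathcal F^{\rm PL}_{\mu,L}$, $0<\mu<L$, of functions with $L$-Lipschitz gradient and finite infimum $f^\star$ such that
$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^\star)\qquad\text{for all }x.$$
For $N$ steps of gradient descent (GD), $x_{k+1}=x_k-t\nabla f(x_k)$, Hong and Ling [8] study three quantities:
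$$\mathcal R_N(t)\le\overline{\mathcal R}_N(t)\le\widehat{\mathcal R}_N(t).\tag{1.1}$$
The first is the true worst-case contraction of $f-f^\star$. The second is the value of the *full pairwise SDP*, which imposes smoothness on all pairs of iterates and the PŁ inequality at each iterate. The third is the value of the *consecutive-pair SDP*.

### 1.1 From optimal values to feasible sets

Hong and Ling compute $\widehat{\mathcal R}_N(t)$ and prove that it equals $\overline{\mathcal R}_N(t)$ for $Lt\le\sqrt3$. They also show that their rank-one optimizer for $t\le1/L$ (Regime I) comes from no univariate function in $\mathcal F^{\rm PL}_{\mu,L}$ [8, Proposition 3.3].

These results concern one objective. They do not say how far that optimizer is from a genuine PŁ function, whether other feasible points are farther, or whether the two SDPs would agree for another objective. We therefore ask:

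> *Exactly how much does each relaxation in (1.1) enlarge the set of feasible data?*

### 1.2 Our contributions

1. **The sharp price of the pointwise PŁ constraints.** All feasible data can be interpolated by globally PŁ functions with constants close to $(\mu/2,2L)$ when $\kappa$ is large. Up to an additive constant, no other choice gives a smaller condition number. We also determine the limiting trade-off between the two constants for $L'>2L$ (Theorem 3.1).

2. **The extremal data.** The matching lower bound holds in every dimension. It is attained by the Regime-I optimizer of [8], which is therefore asymptotically the hardest feasible data set to interpolate.

3. **The threshold for consecutive pairs.** For $t\le1/L$, consecutive constraints characterize the function values and the tridiagonal part of the Gram matrix along a GD trajectory. For $1/L<t<1/\mu$, no nonconsecutive constraint can be removed (Theorem 3.2).

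### 1.3 Related work

The one-step pointwise relaxation was solved in [1]. Rubbens, Hendrickx and Taylor [12] strengthened its constraints. Cortild and Ketels [4] derived a further two-point inequality by following the normalized gradient flow. They obtained the true rate of GD for $Lt\in(0,1]\cup[2-\mu/L,2)$, and their result shows that the first inequality in (1.1) can be strict. Our lower bound applies their flow argument in both time directions. The conditions in [4, 12] are necessary for interpolation, and they give no upper bound on the loss in the relaxation. Interpolation theorems that are exact up to a constant appear in [16] for inexactly smooth convex functions.

Our construction uses the extremal $C^{1,1}$ extensions of Wells [15], written as Lasry–Lions envelopes [9]; see [2, 10] for formulas of this kind. Those works bound the Lipschitz constant of the gradient from above. Our task is to obtain, at the same time, the optimal lower bound on its norm.

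Sparse sets of interpolation constraints have been used for specific criteria since [6]. In particular, Rotaru, Glineur and Patrinos [11] show that pairs at distance at most two suffice for the minimum gradient norm. Theorem 3.2 treats a whole family of criteria at once. Its first part uses the classical completion of a banded positive semidefinite matrix [7].

Section 2 fixes the definitions, and Section 3 states and proves the main results. Three supporting lemmas are proved in the appendix.

### 1.4 Notation

Norms are Euclidean, and $s_+=\max\{s,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For finitely supported random vectors or scalars, we write
$$\bar X=\mathbb EX,\qquad\operatorname{Cov}(X,Z)=\mathbb E\langle X-\bar X,Z-\bar Z\rangle,\qquad\sigma_X^2=\operatorname{Cov}(X,X).$$

## 2 Preliminaries and PEP

### 2.1 Smooth interpolation

For $-L\le m<L$, let $\mathcal F_{m,L}$ be the class of $L$-smooth $f$ such that $f-\frac m2\|\cdot\|^2$ is convex. Given finitely many triples $(x_i,g_i,\delta_i)$, put $u_i=g_i-mx_i$, $v_i=Lx_i-g_i$, and
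$$Q_{ij}=\delta_i-\delta_j-\langle g_j,x_i-x_j\rangle-\frac m2\|x_i-x_j\|^2-\frac{\|u_i-u_j\|^2}{2(L-m)}.$$

**Theorem 2.1 ([13, 14]).** *There is $f\in\mathcal F_{m,L}$ with $f(x_i)=\delta_i$ and $\nabla f(x_i)=g_i$ for all $i$ if and only if $Q_{ij}\ge0$ for all $i,j$.*

Expanding the squares gives the three-point identity
$$Q_{ik}=Q_{ij}+Q_{jk}+\frac{\langle v_i-v_j,\,u_j-u_k\rangle}{L-m}.\tag{2.1}$$
Unless stated otherwise we take $m=-L$, in which case
$$Q_{ij}=\delta_i-\delta_j-\tfrac12\langle g_i+g_j,x_i-x_j\rangle+\tfrac L4\|x_i-x_j\|^2-\tfrac1{4L}\|g_i-g_j\|^2.\tag{2.2}$$

### 2.2 The two relaxations

A finite data set in $\mathbb R^d$ is **$(\mu,L)$-admissible** if
$$Q_{ij}\ge0,\qquad\frac{\|g_i\|^2}{2L}\le\delta_i\le\frac{\|g_i\|^2}{2\mu}\qquad\text{for all }i,j.\tag{2.3}$$
A **$(\mu',L')$-interpolant** of the data is a function $F\in\mathcal F^{\rm PL}_{\mu',L'}$ on some space $\mathbb R^d\times\mathbb R^{d'}$ such that
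$$F^\star=0,\qquad F(x_i,0)=\delta_i,\qquad\nabla F(x_i,0)=(g_i,0).$$
Extra dimensions are allowed because an SDP in the Gram matrix does not see the dimension.

We call $(\mu',L')$ **valid** if every $(\mu,L)$-admissible data set has such an interpolant. The loss in the first relaxation is measured by
$$K(\kappa)=\inf\{L'/\mu':(\mu',L')\text{ is valid}\},\qquad\kappa=L/\mu.$$
Exact interpolation conditions would give $K(\kappa)=\kappa$.

Along a GD trajectory, (2.3) is linear in the $\delta_k$ and in the Gram matrix $G_{ij}=\langle g_i,g_j\rangle$. Together with $G\succeq0$ and a normalization $\delta_0\le\Delta$, these are the constraints of the full pairwise SDP. The consecutive-pair SDP keeps $Q_{ij}\ge0$ only for $|i-j|=1$.

The **record** of a trajectory is the list of all $\delta_k$, $G_{kk}$ and $G_{k,k+1}$. The pointwise constraints and the slacks $Q_{k,k+1}$, $Q_{k+1,k}$ depend only on the record and the stepsizes.

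## 3 Main theorems

**Theorem 3.1 (The pointwise relaxation).** *Let $0<\mu<L$.*

*(a) For every $\Lambda\ge2$, every admissible data set in $\mathbb R^d$ has a $(\mu',L')$-interpolant on $\mathbb R^{d+1}$ with*
$$L'=\Lambda(L+2\mu),\qquad\frac{L'}{\mu'}=\frac{\Lambda^2}{\Lambda-1}(\kappa+2)+11.$$

*(b) For every $\Lambda>1$, there is an admissible set of two points on a line such that every $(\mu',L')$-interpolant with $L'=\Lambda L$, in any dimension, satisfies*
$$\frac{L'}{\mu'}\ge\frac{\Lambda^2}{\Lambda-1}(\kappa-1).$$

*(c) Consequently,*
$$4\kappa-4\le K(\kappa)\le4\kappa+19.$$
*Moreover, for each fixed ratio $L'/L>2$, the supremum of $\mu'/\mu$ over valid pairs tends to $1-L/L'$ as $\kappa\to\infty$.*

**Theorem 3.2 (The consecutive-pair relaxation).**

*(a) Let $-L\le m<L$ and fix stepsizes $t_0,\dots,t_{N-1}\in(0,1/L]$. Suppose that numbers $\delta_k,G_{kk},G_{k,k+1}$ satisfy*
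$$Q_{k,k+1}\ge0,\qquad Q_{k+1,k}\ge0,\qquad\begin{pmatrix}G_{kk}&G_{k,k+1}\\G_{k,k+1}&G_{k+1,k+1}\end{pmatrix}\succeq0\qquad(0\le k<N).$$
*Then they form the record of GD on some $f\in\mathcal F_{m,L}$, with $\delta_k=f(x_k)$. In particular, the two SDPs have the same feasible records.*

*(b) Let $m=-L$ and let the stepsize be constant with $1/L<t<1/\mu$. For each ordered pair with $|i-j|\ge2$, deleting the single constraint $Q_{ij}\ge0$ from the full pairwise SDP strictly increases the maximum of some linear function of the record.*

**Comparisons with existing works.** Theorem 3.1 limits what any strengthening of (2.3) can achieve, including those of [4, 12]. Every necessary condition for the class $\mathcal F^{\rm PL}_{\mu',L'}$ in part (a), on any number of points, already follows from (2.3) with constants $(\mu,L)$. The theorem compares function classes and is not a statement about the ratio of the values in (1.1).

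Theorem 3.2(a) extends the Regime-I equality $\overline{\mathcal R}_N=\widehat{\mathcal R}_N$ of [8] to variable stepsizes and to arbitrary objectives and side constraints on the record. Part (b) shows that the equality in Regime II, $1<Lt\le\sqrt3$, depends on the chosen objective whenever $\mu t<1$.

### 3.1 Construction of the optimal interpolant

**Proof insights.** We place a smooth interpolant $f$ on a hyperplane and prescribe the normal derivative
$$\sqrt{\Lambda-1}\,\big(\sqrt{2\mu f}-\|\nabla f\|\big)_+.$$
We then take the largest $\Lambda$-smooth extension above the hyperplane and the smallest one below it. At a fixed level of $f$, the prescribed gradients lie on or outside a cone. This cone is tangent to the ball of gradients that the PŁ inequality with constant $(1-1/\Lambda)\mu$ forbids.

Off the hyperplane, the gradient is an average of gradients at contact points. Since the complement of the cone is not convex, this average could enter the cone. Lemma A.3 rules this out when $\Lambda\ge2$.

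**Proof of Theorem 3.1(a).** Rescale the function values and gradients so that $L+2\mu=1$. Then $L'=\Lambda$ and $1/\mu=\kappa+2$. Theorem 2.1 and Lemma A.2, with $\nu=0$, give a nonnegative $L$-smooth function $f$ on $\mathbb R^d$ that interpolates the data. Put
$$c=\sqrt{\Lambda-1}\ge1,\qquad\rho=\sqrt{2\mu f},\qquad h=(\rho-\|\nabla f\|)_+.$$
By (2.3), $h$ vanishes at the data points. On the open set $\{h>0\}$ we have $\|\nabla\rho\|=\mu\|\nabla f\|/\rho\le\mu$. Since $h$ is continuous and $L+\mu\le1$, the function $h$ is $1$-Lipschitz.

**Step 1: The envelopes.** Fix a sign $\varsigma\in\{+1,-1\}$. For $a\in\mathbb R^d$, set $p(a)=\varsigma\nabla f(a)$ and $n(a)=(p(a),c\,h(a))$. For $\zeta,z\in\mathbb R^{d+1}$, define
$$W_a(\zeta)=\varsigma f(a)-\frac{\|n(a)\|^2}{2\Lambda}+\frac\Lambda4\Big\|\zeta-(a,0)+\frac{n(a)}\Lambda\Big\|^2,$$
$$W=\inf_aW_a,\qquad F_\varsigma(z)=\max_\zeta\Big\{W(\zeta)-\frac\Lambda2\|z-\zeta\|^2\Big\}.$$
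Let $\zeta_b=(b,0)+n(b)/\Lambda$. Then
$$\begin{aligned}W_a(\zeta_b)-W_b(\zeta_b)&=\varsigma f(a)-\varsigma f(b)-\tfrac12\langle p(a)+p(b),a-b\rangle+\tfrac\Lambda4\|a-b\|^2-\tfrac1{4\Lambda}\|n(a)-n(b)\|^2\\&\ge\frac{(\Lambda-1)^2}{4\Lambda}\|a-b\|^2.\end{aligned}\tag{3.1}$$
The inequality uses (2.2) for the $1$-smooth function $\varsigma f$, together with the Lipschitz bound on $h$.

Changing $\zeta$ changes $W_a(\zeta)$ by a term of at most linear growth in $a$. By (3.1), the infimum defining $W$ is therefore attained, and the minimizers stay bounded when $\zeta$ does. We call these minimizers the *contacts* at $\zeta$.

The function $W-\frac\Lambda4\|\cdot\|^2$ is an infimum of affine functions, hence concave. By Lemma A.1 applied to $-F_\varsigma$, the function $F_\varsigma$ is $\Lambda$-smooth, and the maximizer in its definition is $\zeta=z+\nabla F_\varsigma(z)/\Lambda$. By Danskin's theorem, a point $\zeta$ is that maximizer exactly when
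$$\Lambda(\zeta-z)\in\operatorname{conv}\{\nabla W_a(\zeta):a\text{ is a contact at }\zeta\}.\tag{3.2}$$
By (3.1), $b$ is the only contact at $\zeta_b$, and $\nabla W_b(\zeta_b)=n(b)$. Hence
$$F_\varsigma(b,0)=\varsigma f(b),\qquad\nabla F_\varsigma(b,0)=n(b).\tag{3.3}$$

In Steps 2–4 we prove
$$2\mu'\varsigma F_\varsigma(z)\le\|\nabla F_\varsigma(z)\|^2\qquad\text{for }z=(x,y),\ y>0.\tag{3.4}$$

**Step 2: First-order conditions at the contacts.** Fix such a $z$ and write $\nabla F_\varsigma(z)=(P,q)$. Translate $\mathbb R^d$ so that the maximizer is $\zeta=(0,cS/\Lambda)$ for some $S\in\mathbb R$. By (3.2), $(P,q)$ is an average of $\nabla W_{a_j}(\zeta)$ over finitely many contacts $a_j$. We denote this average by $\mathbb E$.

Let $p_j,h_j,\rho_j$ be the values at $a_j$, and write $p_j=R_je_j$ with $R_j\ge0$ and $\|e_j\|=1$. Define
$$w_j=\tfrac12(p_j+\Lambda a_j),\qquad Y_j=\tfrac12(S-h_j).$$
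Then $\nabla W_{a_j}(\zeta)=(p_j-w_j,\,c(h_j+Y_j))$, and therefore
$$P=\mathbb E(p-w),\qquad q/c=\mathbb E(h+Y),\qquad\mathbb EY=\Lambda y/c>0.\tag{3.5}$$

Move $a_j$ by $\Delta a=-\tau w_j$ with $\tau\downarrow0$, and let $\Delta p,\Delta h$ be the resulting increments. They are $O(\tau)$, so $\Lambda W_a(\zeta)$ changes by
$$\langle w_j,\Lambda\Delta a-\Delta p\rangle+c^2Y_j\Delta h+O(\tau^2).$$
Minimality of $a_j$ gives
$$\Lambda\tau\|w_j\|^2\le-\langle w_j,\Delta p\rangle+c^2Y_j\Delta h+O(\tau^2).\tag{3.6}$$
Both $\|\Delta p\|$ and $|\Delta h|$ are at most $\tau\|w_j\|$. It follows that $\|w_j\|\le|Y_j|$.

If $Y_j>0\ge Y_k$, then $a_j\ne a_k$ and
$$\tfrac12(\Lambda-L)\|a_j-a_k\|\le\|w_j-w_k\|\le Y_j-Y_k\le\tfrac12\|a_j-a_k\|.$$
This is impossible because $\Lambda-L>1$. Since $\mathbb EY>0$, all $Y_j$ are positive. Using $q/c=\frac12(S+\mathbb Eh)$, we obtain
$$\|w_j\|\le Y_j,\qquad0<Y_j\le S/2\le q/c.\tag{3.7}$$

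**Step 3: The cone estimate.** Put $M=\|P\|+q/c$. We claim that
$$\max\{R_j,\rho_j\}\le M\quad\text{for some }j.\tag{3.8}$$

Suppose first that $R_j>\rho_j$ for some $j$. Then $h$ vanishes near $a_j$, so (3.6) gives $w_j=0$, and hence $\zeta_{a_j}=0$. By (3.1), $a_j$ is the unique minimizer of $a\mapsto W_a(0)$. It also minimizes
$$W_a(\zeta)-W_a(0)=\frac{c^2}{4\Lambda}\big(S^2+2Sh(a)\big).$$
Thus $a_j$ is the only contact at $\zeta$. Then $P=p_j$, and (3.8) holds.

Now suppose that $R_j\le\rho_j$ for all $j$, so that $h_j=\rho_j-R_j$. Assume for contradiction that $\rho_j>M$ for all $j$. We verify the hypotheses of Lemma A.3.

Since $\rho_j>0$, we have $\nabla\rho(a_j)=\epsilon_je_j$ with $|\epsilon_j|\le\mu$. In (3.6), put $\omega=\epsilon_j\Delta a-\Delta p$. Because $\|p_j+\Delta p\|\ge R_j+\langle e_j,\Delta p\rangle$,
$$\Delta h\le\langle e_j,\omega\rangle_++o(\tau),\qquad\|\omega\|\le(L+\mu)\tau\|w_j\|=(1-\mu)\tau\|w_j\|.$$
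Substitute $-\Delta p=\omega+\epsilon_j\tau w_j$ into (3.6) and let $\tau\downarrow0$. This gives
$$(\Lambda-\mu)\|w_j\|\le(1-\mu)\max\{\|w_j\|,\ \|w_j+c^2Y_je_j\|\}.$$
As $\Lambda-\mu\ge\Lambda(1-\mu)$, we conclude that $\Lambda\|w_j\|\le\|w_j+c^2Y_je_j\|$. Squaring and dividing by $c^2$ yields
$$\|w_j-Y_je_j\|^2\le\Lambda\,(Y_j^2-\|w_j\|^2).\tag{3.9}$$

Next, (3.7) gives $Y_j\le M<\rho_j$, so $\Lambda\|a_j\|\le2Y_j+R_j\le3\rho_j$. Hence $\|a_j-a_k\|\le\frac32(\rho_j+\rho_k)$. By (2.2),
$$|f(a_j)-f(a_k)|\le\tfrac12(R_j+R_k)\|a_j-a_k\|+\tfrac14\|a_j-a_k\|^2\le(\rho_j+\rho_k)\|a_j-a_k\|.$$
Since $\rho^2=2\mu f$, it follows that $|\rho_j-\rho_k|\le2\mu\|a_j-a_k\|$.

Set $r_j=(S-\rho_j)/\Lambda$. Then $Y_j=\frac12(R_j+\Lambda r_j)$ and $|r_j-r_k|\le\mu\|a_j-a_k\|$. A variance is half the mean squared distance between two independent copies, so
$$\sigma_p+\sigma_r\le(L+\mu)\sigma_a\le\sigma_a.$$
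Lemma A.3 now gives $\|P\|\ge\mathbb E(R-Y)$. By (3.5),
$$M\ge\mathbb E(R+h)=\mathbb E\rho>M.$$
This contradiction proves (3.8).

**Step 4: The PŁ inequality.** Let $\Gamma=\|(P,q)\|$ and take $j$ from (3.8). By Cauchy–Schwarz and (3.7),
$$M^2\le\frac\Lambda{\Lambda-1}\Gamma^2\le2\Gamma^2,\qquad Y_j\le\Gamma,\qquad cS\le2\Gamma.$$
From $F_\varsigma(z)=W_{a_j}(\zeta)-\Gamma^2/(2\Lambda)$ we obtain
$$2\Lambda\big(F_\varsigma(z)-\varsigma f(a_j)\big)=D-\Gamma^2,\qquad D=2\|p_j-w_j\|^2-R_j^2+c^2(S^2-2Y_j^2).$$
By (3.7), (3.8) and $c\ge1$,
$$-2\Gamma^2\le-R_j^2\le D\le R_j^2+4R_jY_j+c^2S^2\le12\,\Gamma^2.$$
Thus $|D-\Gamma^2|\le11\Gamma^2$, and
$$2\varsigma F_\varsigma(z)\le\frac{\rho_j^2}\mu+\frac{11}\Lambda\Gamma^2\le\Big(\frac{\Lambda(\kappa+2)}{\Lambda-1}+\frac{11}\Lambda\Big)\Gamma^2=\frac{\Gamma^2}{\mu'}.$$
This is (3.4).

**Step 5: Gluing.** Define
$$H(x,y)=\begin{cases}F_{+1}(x,y),&y\ge0,\\-F_{-1}(x,-y),&y\le0.\end{cases}$$
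By (3.3), both pieces have value $f$ and gradient $(\nabla f,ch)$ on $\{y=0\}$. Hence $H$ is $\Lambda$-smooth and interpolates the data. By (3.4) and continuity, $\|\nabla H\|^2\ge2\mu'H$ everywhere.

Lemma A.2 replaces $H$ by a nonnegative $\Lambda$-smooth function $F$ satisfying the same inequality. The data are preserved because $\|g_i\|^2\le2\Lambda\delta_i$. Finally, the descent lemma gives $F(z-\nabla F(z)/\Lambda)\le(1-\mu'/\Lambda)F(z)$, so $F^\star=0$. ∎

The extra dimension cannot be dropped in general. The data $x=\pm1$, $g=\mp L$, $\delta=L/2$ are admissible, but any differentiable interpolant on $\mathbb R$ has a critical point of positive value in $(-1,1)$.

### 3.2 Construction of the extremal data

**Proof insights.** We choose two points so that the upper quadratic bound from the first and the lower quadratic bound from the second have the same center. The gradient flow line through this center must fit between the two bounds, and this limits $\mu'$.

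**Proof of Theorem 3.1(b).** Normalize $L=1$ and put $\beta=1/\Lambda$.

**The data.** The polynomial $\varepsilon^2-2\kappa\varepsilon+2\beta-\beta^2$ is positive at $0$ and negative at $\beta/\kappa$. Let $\varepsilon\in(0,\beta/\kappa)$ be a root, and set
$$g_0=1+\varepsilon,\quad g_1=1-\varepsilon,\quad x_0=\beta g_0,\quad x_1=-\beta g_1,\quad\delta_i=\kappa g_i^2/2.$$
By (2.2), $Q_{01}=0$ and $Q_{10}=2(\beta^2-\varepsilon^2)>0$. The data are therefore admissible.

**The flow line.** Let $F$ be a $(\mu',\Lambda)$-interpolant, and put $\theta=\mu'/\Lambda$. The PŁ inequality at $x_0$ gives $\mu'\le\mu$, so $\theta<1$. Smoothness at $x_0$ and $x_1$ gives, for all $z$,
$$V-\tfrac\Lambda2\|z\|^2\le F(z)\le U+\tfrac\Lambda2\|z\|^2,\qquad U=\tfrac{\kappa-\beta}2g_0^2,\quad V=\tfrac{\kappa+\beta}2g_1^2.\tag{3.10}$$
In particular, $F(0)>0$.

Let $\psi=\sqrt{2F/\mu'}$. On $\{F>0\}$, the field $\nabla\psi/\|\nabla\psi\|^2$ is locally Lipschitz and has norm at most one, and $\psi$ changes at unit rate along its flow. Hence, for every $r>-\psi(0)$, there is a point $z$ with $\|z\|\le|r|$ and $\psi(z)=\psi(0)+r$.

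Take $r=\psi(0)\theta/(1-\theta)$ in the upper bound of (3.10), and $r=-\psi(0)\theta/(1+\theta)$ in the lower bound. We get
$$(1+\theta)V\le F(0)\le(1-\theta)U,$$
so $\theta\le(U-V)/(U+V)$. The equation for $\varepsilon$ gives
$$U-V=(1-\beta)(\beta+\varepsilon^2)\le\beta(1-\beta)(1+\kappa^{-2}),$$
and $U+V=\kappa(1+\varepsilon^2)-2\beta\varepsilon\ge\kappa-1/\kappa$. Therefore
$$\frac1\theta\ge\frac{\Lambda^2}{\Lambda-1}\cdot\frac{\kappa(\kappa^2-1)}{\kappa^2+1}\ge\frac{\Lambda^2}{\Lambda-1}(\kappa-1).\qquad∎$$

These data form one GD step with $Lt=2\beta/(1+\varepsilon)$, which is less than one when $\Lambda\ge2$. The gradients point in the same direction, both PŁ constraints are tight, and $Q_{01}=0$. Up to scale, these properties determine the Regime-I optimizer of [8, Theorem 3.2] with $N=1$.

**Proof of Theorem 3.1(c).** A valid pair remains valid when $L'$ is increased. Letting $\Lambda\downarrow1$ in (b) therefore shows that no pair with $L'\le L$ is valid. For $\Lambda>1$ we have $\Lambda^2/(\Lambda-1)\ge4$, with equality at $\Lambda=2$. Parts (a) and (b) now give the bounds on $K(\kappa)$.

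For the last assertion, apply (b) with $\Lambda=L'/L$. Apply (a) with $\Lambda=L'/(L+2\mu)$, which is at least two for large $\kappa$. Both resulting bounds on $\mu'/\mu$ tend to $1-L/L'$. ∎

### 3.3 Construction of a full trajectory for the regime $t\le1/L$

**Proof insights.** We let each gradient be a multiple of the previous one plus a new orthogonal direction. For short steps, this makes the cross terms in (2.1) nonnegative.

**Proof of Theorem 3.2(a).** Put $A_k=1-Lt_k$ and $B_k=1-mt_k$, so that $0\le A_k<B_k$. Let $c_k=G_{k,k+1}/G_{kk}$, or $c_k=A_k$ if $G_{kk}=0$. With $e_0,\dots,e_N$ orthonormal, define
$$g_0=\sqrt{G_{00}}\,e_0,\qquad g_{k+1}=c_kg_k+\sqrt{G_{k+1,k+1}-c_k^2G_{kk}}\;e_{k+1},$$
and set $x_0=0$, $x_{k+1}=x_k-t_kg_k$. These vectors have the prescribed record.

**Signs within one step.** Let
$$a_k=v_k-v_{k+1}=g_{k+1}-A_kg_k,\qquad b_k=u_k-u_{k+1}=B_kg_k-g_{k+1}.$$
By (2.1), $\langle a_k,b_k\rangle=(L-m)(Q_{k,k+1}+Q_{k+1,k})\ge0$. Moreover,
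$$(B_k-A_k)g_k=a_k+b_k,\qquad(B_k-A_k)g_{k+1}=B_ka_k+A_kb_k.$$
Hence $g_k$ and $g_{k+1}$ have nonnegative inner products with both $a_k$ and $b_k$. In particular, $0\le A_k\le c_k\le B_k$.

**Signs across steps.** Let $i<j$ and $z\in\{a_i,b_i\}$. Since $z\in\operatorname{span}(e_0,\dots,e_{i+1})$,
$$\langle z,g_j\rangle=c_{i+1}\cdots c_{j-1}\langle z,g_{i+1}\rangle\ge0.$$
It follows that
$$\langle z,a_j\rangle=(c_j-A_j)\langle z,g_j\rangle\ge0,\qquad\langle z,b_j\rangle=(B_j-c_j)\langle z,g_j\rangle\ge0.$$
Since $v_i-v_j=\sum_{i\le k<j}a_k$ and $u_i-u_j=\sum_{i\le k<j}b_k$, identity (2.1) gives
$$Q_{i,j+1}\ge Q_{ij}+Q_{j,j+1},\qquad Q_{j+1,i}\ge Q_{j+1,j}+Q_{ji}.$$
By induction on $j-i$, all slacks are nonnegative, and Theorem 2.1 applies. ∎

### 3.4 Construction of separating data for the regime $1/L<t<1/\mu$

**Proof insights.** A long step can cross the minimizer, and a later step can cross back. Two iterates far apart in time can thus be neighbors in space.

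**Proof of Theorem 3.2(b).** Let $j\ge i+2$. We treat $Q_{ij}$ and $Q_{ji}$ together. Choose
$$\mu<\nu<1/t<\lambda<\min\{L,2/t\}.$$

**The function.** We build a piecewise quadratic $C^1$ function $f$ on $\mathbb R$, together with an orbit of $T(x)=x-tf'(x)$.

- Set $x_k=(1-t\lambda)^{k-j+1}$ for all $k\ge j-1$, and $f(x)=\lambda x^2/2$ on $[x_j,1]$. The iterates after $x_j$ are distinct, nonzero, and lie in $(x_j,1)$.
- On $(1,\infty)$, set $f''=\nu$. There $T$ is increasing and unbounded above, and $T(x)<x$. Successive preimages give $1=x_{j-1}<\dots<x_{i+1}$.
- To the left of $x_j$, set $f''=L$ until the point $x_i<x_j$ at which $T(x_i)=x_{i+1}$. This point exists because $T'=1-Lt<0$ there and $T(x_j)<1\le x_{i+1}$.
- On $(-\infty,x_i)$, set $f''=\nu$. There $T$ is increasing and unbounded below, and $T(x)>x$. Successive preimages give $x_i>x_{i-1}>\dots>x_0$.

Put $\delta_k=f(x_k)$ and $g_k=f'(x_k)$.

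**The slacks.** We have $g_k^2/2=\int_0^{x_k}f''f'$, where $\mu<f''\le L$ and $f''<L$ near $0$. Thus all pointwise constraints in (2.3) are strict. Differentiating (2.2) in its first point gives
$$Q_{kl}=\frac1{2L}\int_{x_l}^{x_k}(L-f''(x))\big(f'(x)-g_l+L(x-x_l)\big)\,dx.$$
We have $f''=L$ only on $[x_i,x_j]$, and this interval contains no other iterate. Hence $Q_{ij}=Q_{ji}=0$, while $Q_{kl}>0$ for all other pairs $k\ne l$.

**Separation.** Perturb $\delta_i$ slightly. According to the sign of the perturbation, either $Q_{ij}$ or $Q_{ji}$ becomes negative, and every other constraint in (2.3) still holds. Rescale so that $\delta_0\le\Delta$.

In this record all $G_{kk}$ are positive and all consecutive $2\times2$ minors vanish. Any vectors with this record are therefore collinear, and the record determines the whole Gram matrix. So it is not a feasible record of the full SDP.

The feasible set of the full SDP is closed and convex. It is also bounded, since $\|g_0\|^2\le2L\Delta$ and $\|g_{k+1}\|\le(1+Lt)\|g_k\|$. Its records thus form a compact convex set, and a linear function strictly separates our record from that set. ∎

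## 4 Concluding remarks

Imposing the PŁ inequality only at the sampled points costs a factor of four in the condition number, up to an additive constant. For large $\kappa$, the optimal choice doubles $L$ and halves $\mu$. Keeping only consecutive pairs costs nothing for criteria that depend on the record when $t\le1/L$, and this fails immediately beyond that stepsize.

Two questions remain open. For $L<L'<2L$, Theorem 3.1(b) gives the same limiting constraint $L/L'+\mu'/\mu\le1$, but we have not proved that it is attained. This range does not affect the constant four. It would also be useful to know how far the factor four decreases when the inequalities of [4, 12] are added to (2.3).

## Appendix A. Lemmas for Theorem 3.1

Lemma A.1 is a standard description of smooth functions. Lemma A.2 restores nonnegativity. For finite data and $\nu=0$, a result of this kind appears in [5]. Lemma A.3 is the averaging inequality that yields the sharp constant.

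**Lemma A.1.** *A function $H$ is $\Lambda$-smooth if and only if*
$$H(z)=\min_v\big\{\phi(v)+\tfrac\Lambda2\|z-v\|^2\big\}$$
*for some $\phi$ such that $\phi+\frac\Lambda4\|\cdot\|^2$ is closed, proper and convex. The minimization problem is then strongly convex, and its solution is $v=z-\nabla H(z)/\Lambda$.*

*Proof.* The function $H$ is $\Lambda$-smooth exactly when $H+\frac\Lambda2\|\cdot\|^2$ is convex and $2\Lambda$-smooth. Such functions are exactly the Moreau envelopes $\min_v\{\Phi(v)+\Lambda\|z-v/2\|^2\}$ of closed proper convex functions $\Phi$, and the envelope has gradient $2\Lambda z-\Lambda v$ [3, Chapters 12 and 18]. Put $\phi=\Phi-\frac\Lambda4\|\cdot\|^2$ and expand the square. ∎

**Lemma A.2.** *Let $H$ be $\Lambda$-smooth with $\|\nabla H\|^2\ge2\nu H$ everywhere, where $0\le\nu\le\Lambda$. Then there is a $\Lambda$-smooth $F\ge0$ with $\|\nabla F\|^2\ge2\nu F$ everywhere. It has the same value and gradient as $H$ at every point where $\|\nabla H\|^2\le2\Lambda H$.*

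*Proof.* Take $\phi$ from Lemma A.1, and define $F$ by the same formula with $\phi_+$ in place of $\phi$. The function $\phi_++\frac\Lambda4\|\cdot\|^2$ is the maximum of two closed convex functions, so $F$ is $\Lambda$-smooth. It is clearly nonnegative.

Let $v$ be the minimizer for $F(z)$. If $\phi(v)\le0$, then $F(z)=\|\nabla F(z)\|^2/(2\Lambda)$, and the required inequality holds. If $\phi(v)>0$, then $\phi_+=\phi$ near $v$ by lower semicontinuity. Thus $v$ is a local, hence global, minimizer for $H(z)$. In this case $F$ and $H$ have the same value and gradient at $z$, and the inequality holds again.

Finally, if $\|\nabla H(z)\|^2\le2\Lambda H(z)$, then the minimizer $v$ for $H(z)$ has $\phi(v)\ge0$. Since $\phi_+\ge\phi$, it is also the minimizer for $F(z)$. ∎

**Lemma A.3.** *Let $\Lambda\ge2$. Let $a,p\in\mathbb R^d$ and $r\in\mathbb R$ be finitely supported random variables with $\sigma_p+\sigma_r\le\sigma_a$. Write $p=Re$ with $R\ge0$ and $\|e\|=1$, and set*
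$$w=\tfrac12(p+\Lambda a),\qquad Y=\tfrac12(R+\Lambda r).$$
*Suppose that $Y>0$ and $\|w-Ye\|^2\le\Lambda(Y^2-\|w\|^2)$ always hold. Then*
$$\|\bar p-\bar w\|\ge\bar R-\bar Y.$$

*Proof.* Suppose the conclusion fails. Then $0<\bar Y<\bar R$. Put
$$\gamma=\bar r/\bar R,\qquad\Sigma=\bar R^2-\|\bar p\|^2=\sigma_p^2-\sigma_R^2\ge0.$$
Since $\bar Y/\bar R=\frac12(1+\Lambda\gamma)$, we have $|\gamma|<1/\Lambda\le\frac12$.

**An upper bound.** By the triangle and Cauchy–Schwarz inequalities,
$$\frac{\|\bar p\|^2}{\bar R}\le\frac{\|\bar w\|^2}{\bar Y}+\frac{\|\bar p-\bar w\|^2}{\bar R-\bar Y}<\frac{\|\bar w\|^2}{\bar Y}+\bar R-\bar Y.$$
Equivalently, $\bar Y^2-\|\bar w\|^2<\frac12(1+\Lambda\gamma)\Sigma$. Averaging the hypothesis therefore gives
$$\sigma_w^2-\sigma_Y^2+\tfrac1\Lambda\mathbb E\|w-Ye\|^2<\tfrac12(1+\Lambda\gamma)\Sigma.$$
Let $C=\operatorname{Cov}(a,p)$ and $T=(\mathbb E\|a-re\|^2)^{1/2}$, and note that $w-Ye=\frac\Lambda2(a-re)$. Expanding the variances yields
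$$2C-2\operatorname{Cov}(r,R)+\Lambda(\sigma_a^2-\sigma_r^2)+T^2<\big(\tfrac1\Lambda+2\gamma\big)\Sigma\le(1+2\gamma)\Sigma.\tag{A.1}$$
If $\sigma_a=0$, then all variances vanish and (A.1) reads $T^2<0$. Hence $\sigma_a>0$.

**A lower bound.** Put $\chi=\sigma_p+C/\sigma_a\ge0$. We have
$$\operatorname{Cov}(r,R)\le\sigma_r\sigma_p,\qquad\Lambda(\sigma_a^2-\sigma_r^2)\ge2\sigma_p(\sigma_a+\sigma_r).$$
So the first three terms of (A.1) sum to at least $2\sigma_a\chi\ge2\sigma_p\chi$.

To bound $T$, write $a-re=(a-\gamma p)-(r-\gamma R)e$. The scalar $r-\gamma R$ has mean zero, and $\sigma_{a-\gamma p}\ge\operatorname{Cov}(a-\gamma p,a)/\sigma_a$. The triangle inequality in $L^2$ therefore gives
$$T\ge\sigma_a-\frac{\gamma C}{\sigma_a}-\sigma_r-|\gamma|\sigma_R\ge T_0-\gamma\chi,\qquad T_0=(1+\gamma)\sigma_p-|\gamma|\sigma_R.$$
Since $0\le T_0\le\frac32\sigma_p$,
$$T^2\ge2T_0T-T_0^2\ge T_0^2-\tfrac32\sigma_p\chi.$$
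The left side of (A.1) is thus at least
$$T_0^2=(1+2\gamma)\Sigma+\big((1+\gamma)\sigma_R-|\gamma|\sigma_p\big)^2\ge(1+2\gamma)\Sigma.$$
This contradicts (A.1). ∎
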